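# The order of snapshots determines the control energy scaling of generic temporal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every snapshot of a temporal network lasts a short time $h$, the worst-case control energy diverges as $h^{-\gamma}$. Here we ask how $\gamma$ depends on the order in which the snapshots appear. For any fixed order and generic undirected snapshots, we obtain the exponent of every eigenvalue of the effective Gramian from one integer sequence attached to that order. Consider two generic snapshots on $N$ nodes, one driver node, and sufficiently long sequences. We show that $\gamma$ is asymptotic to $N$ if the snapshots come in two blocks, to $2\sqrt N$ if they alternate, to $(\log_2N)^2/\log_2\log_2N$ in Thue–Morse order, and to $2\log_2N$ in Fibonacci order. All four laws occur among sequences with the same first snapshot, last snapshot and static aggregate. For arbitrary snapshots, including sparse and directed ones, these values are lower bounds, and a long enough Fibonacci sequence attains the least possible exponent for every controllable pair.

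## I. Introduction

Steering a networked system requires both a suitable set of driver nodes [1] and an affordable amount of energy [2,3]. For static networks the cost of fast control is well understood. Seidman expressed its exponent through the Kalman rank condition [4]. With one driver node it equals $2N-1$, and Trélat and Zuazua have recently computed the next term for every Gramian eigenvalue [5].

Temporal networks can be cheaper by many orders of magnitude [6]. To explain this, Li *et al.* [7] studied how the energy scales with the snapshot duration $h$. For large $h$ they organized the scaling around the first and last snapshots. For small $h$, where the savings are greatest, they inferred from numerical calculations a worst-case energy of order $h^{-N}$, whatever the number of snapshots and driver nodes. The theory of switched systems decides whether some switching sequence gives controllability [8,9] and, in discrete time, how long it must be [10]. The influence of the durations has also been examined [11]. To our knowledge, however, the small-$h$ exponent has not been determined.

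Here we ask what happens to this exponent when the snapshots are merely rearranged. We answer the question for every arrangement of generic snapshots, and find that rearrangement alone can take the exponent from linear to logarithmic in $N$.

## II. Control Energy

We consider $K$ distinct snapshots $A_a\in\mathbb R^{N\times N}$, labeled by letters $a$. While snapshot $a$ is active, the state follows
$$\dot x=A_ax+Bu,$$
where the columns of $B$ are the unit vectors of $p$ distinct driver nodes. We write $\nu=N/p$.

A *schedule* is a word $w=w_1\cdots w_M$ listing the active snapshots from last to first. Each lasts a time $h$, so the control time is $T=Mh$. For integers $0\le m<M$ and $0\le\sigma\le1$, let
$$\Phi(m+\sigma)=e^{hA_{w_1}}\cdots e^{hA_{w_m}}e^{\sigma hA_{w_{m+1}}}.$$
The effective Gramian of [6,7] is
$$W=h\int_0^M\Phi(t)BB^{\mathsf T}\Phi(t)^{\mathsf T}\,dt,$$
and we denote its eigenvalues by $\eta_1\ge\dots\ge\eta_N$. The least energy $\frac12\int|u|^2$ needed to reach the worst unit target from the origin is $\overline E=1/(2\eta_N)$, which is infinite if $W$ is singular.

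We define $\gamma$ by $\overline E\asymp h^{-\gamma}$. Here $\asymp$ means equality up to positive constant factors as $h\to0$, with the snapshots and schedule fixed. A property is *generic* for undirected snapshots if it holds outside the zero set of a nonzero polynomial on the space of all $K$-tuples of symmetric matrices. Throughout, $\log$ has base 2.

## III. A Bound for Arbitrary Snapshots

To separate the schedule from the network, we replace $hA_a$ by noncommuting symbols $X_a$. This gives the series of Chen [12], familiar in control theory from the work of Fliess [13]:
$$G(m+\sigma)=e^{X_{w_1}}\cdots e^{X_{w_m}}e^{\sigma X_{w_{m+1}}}.$$
Let $\mathcal T_k$ be the algebra of polynomials in the $X_a$ with all terms of degree above $k$ discarded. We define the *complexity* of the schedule by
$$D_w(k)=\dim\mathcal P_k,\qquad \mathcal P_k=\operatorname{span}\{G(t):0\le t\le M\}\subseteq\mathcal T_k .$$
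Informally, $D_w(k)$ counts the independent combinations of at most $k$ hops that an input can excite by its timing. It is strictly increasing in $k$ (SI Sec. A), so we can set
$$k_j=\min\{k\ge0:\ pD_w(k)\ge j\}.$$

**Theorem 1.** *For arbitrary real snapshots with spectral norms at most $\rho$, every schedule and every $h>0$,*
$$\eta_j\le T\left[\frac{(\rho T)^{k_j}e^{\rho T}}{k_j!}\right]^2,\qquad j=1,\dots,N .$$

Thus no choice of topology or weights gives an exponent below $2k_N+1$ (SI Sec. B).

## IV. The Schedule Determines the Scaling Behavior

Our main result is that this bound is generically attained, for every eigenvalue and every network size (SI Sec. C).

**Theorem 2.** *Fix $N$, the driver nodes and the schedule. For generic undirected snapshots, $\eta_j\asymp h^{2k_j+1}$ for all $j$. In particular,*
$$\gamma=1+2\min\{k:\ D_w(k)\ge N/p\}.\tag{1}$$
*The same holds for generic directed snapshots.*

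The difficulty is that $N$ formally independent expressions must stay independent when evaluated at symmetric matrices of size exactly $N$. Independence of noncommutative polynomials is known to survive evaluation at sufficiently large matrices [14]. We reach the exact size by using the fact that $\mathcal P_k$ is closed under deleting a final letter.

## V. The Scaling Behavior for Block, Periodic and Thue–Morse Schedules

Equation (1) turns the energy exponent into a question about words. A *run* is a maximal block of equal letters.

**Theorem 3.** *Suppose that all $K$ letters occur in $w$.*

*(i) If each letter forms a single run, then $D_w(k)=1+Kk$.*

*(ii) If $w$ has period $\ell$, then $D_w(k)\le1+\ell k(k+1)/2$, whatever its length.*

*(iii) If each letter has at least $k$ runs, then $D_w(k)\ge1+Kk(k+1)/2$.*

The proof is in SI Sec. D. By (i), a sequence of $M$ different generic snapshots has
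$$\gamma=1+2\left\lceil\frac{N-p}{Mp}\right\rceil .$$
For $M=2$ and $p=1$ this is $N$ or $N+1$, in line with the numerical law of [7]. For generic snapshots that law does not extend to general $M$ and $p$, since the leading term is $2N/(Mp)$.

By (ii) and (iii), sufficiently many repetitions of any fixed nonconstant pattern give a generic exponent of order $\sqrt\nu$. For $abab\cdots$ with $M\ge2\lceil\sqrt\nu\,\rceil$, it is the least odd integer that is at least $\sqrt{4\nu-3}$. Further repetitions do not lower it.

Breaking the periodicity can lower it. The Thue–Morse word $abbabaab\cdots$ has $w_{n+1}=a$ exactly when the binary digit sum of $n$ is even. Its complexity grows faster than any polynomial and slower than any exponential (SI Sec. E).

**Theorem 4.** *Fix $\varepsilon>0$, and let $w$ be a prefix of the Thue–Morse word of length $M\ge\nu^{1+\varepsilon}$. For generic undirected snapshots, as $\nu\to\infty$,*
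$$\gamma=(1+o(1))\,\frac{(\log\nu)^2}{\log\log\nu}.$$

## VI. The Scaling Behavior for Optimal Schedules

We call a schedule *$k$-complete* if $\mathcal P_k=\mathcal T_k$. For such schedules no genericity is needed. Let $\mathcal K_k$ be the span of the columns of all products $A_{a_1}\cdots A_{a_l}B$ with $0\le l\le k$. Some schedule is controllable exactly when $\mathcal K_k=\mathbb R^N$ for some $k$ [8,9], and we denote the least such $k$ by $\kappa$.

**Theorem 5.** *Let $K\ge2$. For arbitrary real snapshots with finite $\kappa$, every schedule satisfies $\overline E\ge c\,h^{-(2\kappa+1)}$ for some $c>0$ and all small $h$. Every $\kappa$-complete schedule has $\gamma=2\kappa+1$. Moreover:*

*(i) Suppose every finite block of an infinite word recurs infinitely often, and its $K$ letter frequencies exist and are linearly independent over $\mathbb Q$. Then for each $k$, all sufficiently long prefixes are $k$-complete.*

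*(ii) Every prefix of the Fibonacci word $abaababa\cdots$ of length at least $\varphi^{2k+2}$ is $k$-complete, where $\varphi=(1+\sqrt5)/2$.*

*(iii) Some word of length at most $2kK^k$ is $k$-complete. A word of independent uniform letters becomes $k$-complete after at most $2kK^{2k}$ letters on average.*

The proof is in SI Sec. F. For two generic snapshots the optimal exponent is therefore $2\lceil\log(\nu+1)\rceil-1$, and a schedule of length $O(\nu\log\nu)$ attains it. Table I compares the four regimes.

The effect also occurs in sparse networks. Take a complete binary tree with $N=2^{\kappa+1}-1$ nodes, driven at the root. Put the links to left children in snapshot $a$ and those to right children in snapshot $b$, with any nonzero weights and any self-loops. Then $\mathcal K_k$ is spanned by the nodes of depth at most $k$. A long enough Fibonacci schedule gives $\gamma=2\log(N+1)-1$, whereas Theorems 1 and 3 force $\overline E\ge c\,h^{-\sqrt{4N-3}}$ under alternation.

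## VII. Discussion

For generic snapshots of equal short duration, the energy exponent is a property of the schedule. The first snapshot, the last snapshot and the static aggregate together do not determine even its order of magnitude. Nor is more switching always better, since alternation has the most switches of any schedule in Table I.

A related ranking is known for driven quantum systems, where Fibonacci drives explore Hilbert space uniformly, Thue–Morse drives do so critically slowly, and periodic drives are obstructed [15,16]. Those results concern long-time averages of unitary dynamics, whereas ours concern short-time exponents.

Our results have two limits. First, the constants in $\asymp$ depend on the snapshots and the schedule, so we do not determine how small $h$ must be for the ranking to appear. Second, snapshots with prescribed sparsity or Laplacian form, such as those simulated in [7], need not be generic. Theorems 1 and 5 apply to them, but Eq. (1) is then only guaranteed as a lower bound.

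**Table I.** Exponent of $\overline E$ for two generic undirected snapshots and one driver node, with $N\ge50$ and $M=2^m\ge N^2$, $m$ odd. Each of the four schedules begins with $a$, ends with $b$, and uses each letter $M/2$ times.

| Schedule | $\gamma$ |
|---|---|
| Static aggregate [4] | $2N-1$ |
| $a^{M/2}b^{M/2}$ | $2\lfloor N/2\rfloor+1$ |
| $(ab)^{M/2}$ | least odd integer $\ge\sqrt{4N-3}$ |
| Thue–Morse | $(1+o(1))(\log N)^2/\log\log N$ |
| Fibonacci for $M/4$ letters, then the remaining $a$'s, then the remaining $b$'s | $2\lceil\log(N+1)\rceil-1$ |

# Supplementary Information

## A. Structure of the spaces $\mathcal P_k$

Let $\mathcal P_k^a$ be the span of $G(t)$ over the intervals $[m,m+1]$ with $w_{m+1}=a$. Since the elements $e^{\sigma X_a}$ span $\mathbb R[X_a]$ in $\mathcal T_k$, we have
$$\mathcal P_k^a=\sum_{m:\,w_{m+1}=a}G(m)\,\mathbb R[X_a].\tag{A1}$$
For $k\ge1$ we claim that
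$$\mathcal P_k=\mathbb R\oplus\bigoplus_a\mathcal P_{k-1}^aX_a .\tag{A2}$$
The inclusion $\subseteq$ follows from $G(t)=1+\int_0^tG(\tau)X_{w_{\lceil\tau\rceil}}d\tau$. The reverse inclusion follows from $G(0)=1$ and (A1). The sum is direct because the summands have different final letters.

Let $\mathcal L_k$ consist of the elements of $\mathcal P_k$ that are homogeneous of degree $k$. It is the kernel of the surjection $\mathcal P_k\to\mathcal P_{k-1}$, so $\dim\mathcal L_k=D_w(k)-D_w(k-1)$. This is positive because $X_{w_1}^k\in\mathcal L_k$. By (A2),
$$\mathcal L_k=\bigoplus_a(\mathcal L_{k-1}\cap\mathcal P_{k-1}^a)X_a .$$

We list bases of $\mathcal L_0,\mathcal L_1,\dots$ adapted to these decompositions. This gives linearly independent homogeneous polynomials $P_1,P_2,\dots$ with
$$P_1=1,\qquad P_j=R_jX_{a_j},\qquad R_j\in\operatorname{span}(P_1,\dots,P_{j-1})\quad(j\ge2).\tag{A3}$$
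By construction, $\deg P_{\lceil j/p\rceil}=k_j$.

## B. Bounds on the eigenvalues

We write $P(A)$ for the result of substituting $A_a$ for $X_a$ in $P$.

### 1. Upper bound (Theorem 1)

The coefficients of $G(t)$ are nonnegative, and those of degree $l$ sum to $t^l/l!$. Hence the terms of $\Phi(t)$ of degree at least $k$ have total norm at most
$$\sum_{l\ge k}(\rho T)^l/l!\le(\rho T)^ke^{\rho T}/k!.$$
The remaining terms of $\Phi(t)B$ have their columns in
$$\mathcal S=\operatorname{span}\{Q(hA)Bv:\ Q\in\mathcal P_{k-1},\ v\in\mathbb R^p\},$$
where $\mathcal P_{-1}=0$. For $k=k_j$ we have $\dim\mathcal S<j$. Every unit vector $y\perp\mathcal S$ satisfies $y^{\mathsf T}Wy\le T[(\rho T)^ke^{\rho T}/k!]^2$, and the Courant–Fischer principle gives Theorem 1. ∎

### 2. Lower bound

**Lemma 1.** *Suppose $y_i=Q_i(A)Bv_i$, $i=1,\dots,j$, are linearly independent, where $Q_i\in\mathcal L_{l_i}$, $l_i\le k$ and $v_i\in\mathbb R^p$. Then $\eta_j\ge c\,h^{2k+1}$ for some $c>0$ and all small $h$.*

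*Proof.* Define $F_hf=\int_0^M\Phi(t)Bf(t)\,dt$ on $L^2([0,M],\mathbb R^p)$, so that $W=hF_hF_h^*$.

The integrals $\int gG\,dt$ with scalar $g\in L^2$ fill $\mathcal P_l$, because a linear functional annihilating them all annihilates every $G(t)$. Choose $g_i$ with $\int g_iG\,dt=Q_i$ in $\mathcal T_{l_i}$. Then
$$F_h(g_iv_i)=h^{l_i}\big(y_i+O(h)\big).$$
On unit vectors $y\in\operatorname{span}(y_1,\dots,y_j)$, the quantity $\max_i|y^{\mathsf T}y_i|$ is bounded away from zero. Since the $g_i$ do not depend on $h$, we get $\|F_h^*y\|\ge c'h^k$ for all such $y$ and all small $h$. The Courant–Fischer principle completes the proof. ∎

## C. Control energy for generic snapshots

Let $n=\lceil N/p\rceil$, and let $C(A)$ consist of the first $N$ columns of $[P_1(A)B,\dots,P_n(A)B]$. Whenever $\det C(A)\neq0$, Lemma 1 and Theorem 1 give $\eta_j\asymp h^{2k_j+1}$ for all $j$. Both parts of Theorem 2 therefore follow from the next lemma.

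**Lemma 2.** *The polynomial $\det C(A)$ does not vanish identically on tuples of symmetric matrices.*

*Proof.* The case $n=1$ is immediate. Let $n\ge2$, and suppose that the determinant vanishes identically.

*Step 1: a family of null vectors.* On a small open set where $C(A)$ has its maximal rank, choose a smooth $y(A)\ne0$ with $y^{\mathsf T}C(A)=0$. Put
$$z(P)=P(A)^{\mathsf T}y,\qquad z_j=z(P_j),\qquad r_j=z(R_j).$$
By (A3) and symmetry,
$$z_j=A_{a_j}r_j\qquad(j\ge2).\tag{C1}$$
Also $B^{\mathsf T}z_j=0$ for $j<n$ and $B'^{\mathsf T}z_n=0$, where $B'$ consists of the first $N-(n-1)p$ columns of $B$.

Let $i\le n-1$ be the largest index such that $z_1,\dots,z_i$ are independent somewhere in the open set. We have $i\ge1$ because $z_1=y$. Shrink the set so that these vectors are independent throughout. Then $(z_1,\dots,z_{i+1})$ always lies in the following manifold $\mathcal M$.

- If $i=n-1$, take $\mathcal M=(\ker B^{\mathsf T})^{i}\times\ker B'^{\mathsf T}$. Its dimension is $iN$.
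- If $i<n-1$, take the tuples whose first $i$ entries are independent vectors of $\ker B^{\mathsf T}$ and whose last entry lies in their span. Its dimension is $i(N-p)+i\le iN$.

Now fix $A$. Let $\mathcal V$ be the tangent space of $\mathcal M$ at $(z_1,\dots,z_{i+1})$, and let $\mathcal Z=\operatorname{span}(z_1,\dots,z_i)\subseteq\ker B^{\mathsf T}$.

Since $\mathcal M$ is invariant under nonzero scaling, $\mathcal V$ contains $(z_1,\dots,z_{i+1})$. It also contains $\mathcal Z^{i+1}$. This is clear in the first case, and in the second a neighborhood of $(z_1,\dots,z_{i+1})$ in $\mathcal Z^{i+1}$ lies in $\mathcal M$.

*Step 2: a dimension count.* Identify each tuple $\delta\in\mathcal V$ with the linear map sending $P_j$ to $\delta_j$ for $j\le i+1$, and define
$$\Lambda:\mathcal V\to(\mathbb R^N)^i,\qquad\Lambda\delta=\big(\delta(P_j)-A_{a_j}\delta(R_j)\big)_{j=2}^{i+1}.$$
By (C1), $\Lambda$ annihilates the nonzero tuple $(z_1,\dots,z_{i+1})$. As $\dim\mathcal V\le iN$, it is not onto. Choose a nonzero $\mu=(\mu_2,\dots,\mu_{i+1})$ orthogonal to its image.

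*Step 3: each $\mu_j$ lies in $\mathcal Z$.* Differentiating (C1) in any symmetric direction $(H_a)$ shows that $(H_{a_j}r_j)_{j=2}^{i+1}$ lies in the image of $\Lambda$. Hence $\sum_j\mu_j^{\mathsf T}H_{a_j}r_j=0$ for all such directions. This means that each matrix
$$S_a=\sum_{j:\,a_j=a}\mu_jr_j^{\mathsf T}$$
is skew-symmetric.

For $v\perp\mathcal Z$ we have $S_av=0$, because $r_j\in\mathcal Z$. Therefore
$$0=S_a^{\mathsf T}v=\sum_{j:\,a_j=a}(\mu_j^{\mathsf T}v)\,r_j .$$
The $R_j$ with $a_j=a$ are independent, because the $P_j$ are. Since $z$ is injective on $\operatorname{span}(P_1,\dots,P_i)$, the corresponding $r_j$ are independent too. So $\mu_j^{\mathsf T}v=0$ for every $j$, that is, $\mu_j\in\mathcal Z$.

*Step 4: the contradiction.* Let $j$ be the largest index with $\mu_j\ne0$. Define $\delta(P_j)=\mu_j$ and $\delta(P_l)=0$ for $l\ne j$. Then $\delta\in\mathcal Z^{i+1}\subseteq\mathcal V$, and (A3) gives $\delta(R_l)=0$ for $l\le j$. Thus $\langle\mu,\Lambda\delta\rangle=|\mu_j|^2>0$, contrary to the choice of $\mu$. ∎

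## D. Block and periodic schedules

The case $k=0$ of Theorem 3 is trivial. For $k\ge1$, (A2) gives $D_w(k)=1+\sum_a\dim\mathcal P_{k-1}^a$, and we use (A1) in each case.

(i) If the only run of $a$ begins at time $m$, then $\mathcal P^a_{k-1}=G(m)\mathbb R[X_a]$. This has dimension $k$, because $G(m)$ is invertible.

(ii) We may extend $w$ periodically, which cannot decrease $D_w$. With $g=G(\ell)$, we have $G(n\ell+m)=g^nG(m)$. So $\mathcal P_{k-1}^a$ lies in the span of the elements $(g-1)^iG(m)X_a^l$ with $0\le m<\ell$, $w_{m+1}=a$ and $i+l<k$. Summed over $a$, their number is $\ell k(k+1)/2$.

(iii) Send $X_a$ to $\xi$ and all other symbols to $\zeta$, where $\xi$ and $\zeta$ commute. The space $G(m)\mathbb R[X_a]$ maps onto $e^{\tau\zeta}\mathbb R[\xi]$, where $\tau$ counts the letters other than $a$ among the first $m$. Different runs of $a$ give different $\tau$. By the Vandermonde determinant, $k$ runs yield all polynomials in $\xi,\zeta$ of degree below $k$. Hence $\dim\mathcal P^a_{k-1}\ge k(k+1)/2$. ∎

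## E. The Thue–Morse schedule

Here $G(t)$ is defined for all $t\ge0$ by the infinite word. Put $\theta_n=1$ if $w_{n+1}=a$ and $\theta_n=-1$ otherwise, so that
$$\theta_{2^jn+n'}=\theta_n\theta_{n'}\qquad(0\le n'<2^j).\tag{E1}$$

### 1. Upper bound on the complexity

We show that, uniformly over all prefixes $w$ and all $k\ge4$,
$$\log D_w(k)\le\sqrt{k\log k}+O(\sqrt k).\tag{E2}$$

An aligned block of length $2^j$ contributes a factor $U_j$ or $V_j$ to $G$, where
$$U_0=e^{X_a},\quad V_0=e^{X_b},\quad U_{j+1}=U_jV_j,\quad V_{j+1}=V_jU_j .$$
The difference $U_{j+1}-V_{j+1}$ is the commutator of $U_j-V_j$ and $V_j-1$. By induction, $U_j=V_j$ in $\mathcal T_j$. This is a form of Ochsenschläger's theorem (see [17]).

It follows that $U_i=V_i=U_j^{2^{i-j}}$ in $\mathcal T_j$ for $i\ge j$. Working in $\mathcal T_k$ with $Z=2^{-k}\ln U_k$, we can therefore write
$$U_j=e^{2^jZ}(1+Y_j^+),\qquad V_j=e^{2^jZ}(1+Y_j^-)$$
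for every $j\ge0$, where $Y_j^\pm$ has only terms of degree at least $j+1$.

For an integer $n$, the series $G(n)$ is a product with one factor $U_j$ or $V_j$ for each nonzero binary digit $j$ of $n$, in decreasing order. Expanding it gives a sum of terms
$$e^{(n-n_1)Z}\,Y^\pm_{j_1}\,e^{(n_1-n_2)Z}\,Y^\pm_{j_2}\cdots Y^\pm_{j_r}\,e^{n_rZ},\qquad n_l=n\bmod2^{j_l},\tag{E3}$$
with $j_1>\dots>j_r\ge0$. For $r=0$ the term is $e^{nZ}$.

Such a term vanishes unless $\sum_l(j_l+1)\le k$. With $q=e^{-1/\sqrt k}$, the number of choices of indices and signs obeying this constraint is at most
$$q^{-k}\prod_{i\ge1}(1+2q^i)\le e^{3\sqrt k}.$$

Fix one choice. For an integer $\lambda\ge0$, let $r_\lambda=\#\{l:j_l>\lambda\}$. On each residue class of $n$ modulo $2^\lambda$, the $n_l$ with $j_l\le\lambda$ are constant. There (E3) is a $\mathcal T_k$-valued polynomial of degree at most $k$ in $r_\lambda+1$ variables, namely $n$ and the other $n_l$. As $n$ varies, (E3) therefore spans a space of dimension at most
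$$2^\lambda\binom{k+r_\lambda+1}{k}\le2^{\lambda+\beta r_\lambda+O(\sqrt k)},\qquad\beta=\tfrac12\log k.$$
Here we used $\binom{k+r}{k}\epsilon^r(1-\epsilon)^k\le1$ with $\epsilon=k^{-1/2}$.

Choose $\lambda$ to minimize $\lambda+\beta r_\lambda$, and call the minimum $S$. Then
$$k\ge\sum_lj_l=\sum_{\lambda\ge0}r_\lambda\ge\frac1\beta\sum_{\lambda\ge0}\max(S-\lambda,0)\ge\frac{S^2}{2\beta},$$
so $S\le\sqrt{k\log k}$. Summing over the choices bounds the dimension spanned by all the $G(n)$. By (A1), including noninteger times multiplies the bound by at most $2(k+1)$. This proves (E2).

### 2. Lower bound on the complexity

Let $r\ge2$ and $\Delta$ be positive integers with $I:=2^{\Delta-3}\ge r(\Delta+1)$. We show that
$$D_w(k)\ge r^r\qquad\text{if}\quad M\ge2^{r\Delta}\quad\text{and}\quad k\ge r^2(\Delta/2+1).\tag{E4}$$

*Step 1: independent functions.* Let $\mathcal N=\{0\le n<2^\Delta:\theta_n=1\}$ and $g_m(n)=\sum_{0\le l<n}\theta_ll^m$. We claim that the functions $n^i$ $(0\le i<I)$ and $g_m$ $(0\le m<r)$ are independent on $\mathcal N$.

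Suppose $f(n)=\sum_{l<n}\theta_lq(l)$ on $\mathcal N$, for polynomials with $\deg f<I$ and $\deg q<r$. Each of the first $I$ aligned blocks of length 8 is $abbabaab$ or $baababba$, so it contains both $aa$ and $aba$.

An occurrence of $aa$ at $n$ gives $f(n+1)-f(n)=q(n)$. This holds at $I$ points, hence identically. An occurrence of $aba$ at $n$ gives $f(n+2)-f(n)=q(n)-q(n+1)$, which now forces $q(n+1)=0$. So $q$ has $I$ roots and vanishes. Then $f$ vanishes too, since $|\mathcal N|=4I$. This proves the claim.

For each $m<r$ we can thus choose weights $c_m(n)$ on $\mathcal N$ with $\sum_nc_m(n)g_m(n)=1$ that annihilate all the other listed functions. Define
$$Q_{j,m}=\sum_{n\in\mathcal N}c_m(n)\,G(2^jn).$$

*Step 2: coefficients of $Q_{j,m}$.* Change variables by $X_a=s+d$ and $X_b=s-d$, so that $G'(t)=G(t)(s+\theta_{\lfloor t\rfloor}d)$. We need two facts.

(a) For $i<I$, the coefficient of $s^i$ in $Q_{j,m}$ is zero. Indeed, the coefficient of $s^i$ in $G(t)$ is $t^i/i!$.

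(b) The coefficient of $s^id$ in $Q_{j,m}$ is zero for $i<j+m$ and nonzero for $i=j+m$. To see this, note that in $G(t)$ these coefficients have the generating function $\int_0^te^{\xi\tau}\theta_{\lfloor\tau\rfloor}d\tau$. By (E1), in $Q_{j,m}$ they have the generating function
$$\left[\frac{e^\xi-1}{\xi}\prod_{i<j}\big(1-e^{2^i\xi}\big)\right]\left[\sum_{i\ge0}\frac{(2^j\xi)^i}{i!}\sum_{n\in\mathcal N}c_m(n)g_i(n)\right].$$
The two brackets vanish at $\xi=0$ to orders exactly $j$ and $m$.

*Step 3: a triangular matrix.* Put $j_l=(l-1)\Delta$. For $\mathbf m\in\{0,\dots,r-1\}^r$, define
$$\Pi_{\mathbf m}=Q_{j_r,m_r}\cdots Q_{j_1,m_1},\qquad\omega_{\mathbf m}=s^{j_r+m_r}d\cdots s^{j_1+m_1}d .$$
For $n_1,\dots,n_r\in\mathcal N$, (E1) gives
$$G(2^{j_r}n_r)\cdots G(2^{j_1}n_1)=G\Big(\sum_l2^{j_l}n_l\Big).$$
The argument on the right is below $2^{r\Delta}\le M$, so $\Pi_{\mathbf m}\in\mathcal P_k$. Each monomial $\omega_{\mathbf m}$ has degree at most $k$, and its powers of $s$ are all below $I$.

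The coefficient of $\omega_{\mathbf m'}$ in $\Pi_{\mathbf m}$ is a sum over the ways of cutting $\omega_{\mathbf m'}$ into $r$ consecutive pieces, possibly empty. By (a), a cut contributes only if every piece contains a $d$, and hence exactly one. The rightmost piece is then $s^id$ with $i\le j_1+m_1'$.

By (b), the coefficient is zero if $m_1'<m_1$. If $m_1'=m_1$, only $i=j_1+m_1$ contributes, and we repeat the argument on the remaining factors. So the coefficient is zero when $\mathbf m'$ precedes $\mathbf m$ lexicographically, and nonzero when $\mathbf m'=\mathbf m$. The $r^r$ elements $\Pi_{\mathbf m}$ are therefore independent in $\mathcal T_k$, which proves (E4).

### 3. The exponent (Theorem 4)

Take the least $r$ with $r^r\ge\nu$, and the least admissible $\Delta$. As $\nu\to\infty$,
$$r\log r\sim\log\nu,\qquad\Delta\sim\log r\sim\log\log\nu .$$
Hence $2^{r\Delta}=\nu^{1+o(1)}\le M$ for large $\nu$, and (E4) gives
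$$k_N\le\big(\tfrac12+o(1)\big)(\log\nu)^2/\log\log\nu .$$
In particular, $\log k_N\le2\log\log\nu$ for large $\nu$. Also $k_N\to\infty$, since $D_w(k)<2^{k+1}$. Then (E2) gives
$$(\log\nu)^2\le(1+o(1))\,k_N\log k_N\le(2+o(1))\,k_N\log\log\nu ,$$
which is the matching lower bound. Equation (1) completes the proof. ∎

## F. Optimal schedules

The space $\mathcal S$ of Sec. B lies in $\mathcal K_{k-1}$. Taking $k=\kappa$ in that argument gives $\eta_N=O(h^{2\kappa+1})$ for every schedule. If $w$ is $\kappa$-complete, then $\mathcal L_l$ contains every monomial of degree $l\le\kappa$, and Lemma 1 gives the reverse bound.

It remains to construct complete schedules. For a word $u$, write $[u]=e^{X_{u_1}}\cdots e^{X_{u_{|u|}}}$. Its linear part records the number of occurrences of each letter, which we call the *count vector* of $u$. The empty word is $0$-complete, and every extension of a $k$-complete word is $k$-complete.

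**Lemma 3.** *Let $v$ be $k$-complete. Suppose $v,u^{(1)}v,\dots,u^{(K)}v$ are prefixes of $w$, and the count vectors of the $u^{(i)}$ are linearly independent. Then $w$ is $(k+1)$-complete.*

*Proof.* Let $P$ be homogeneous of degree $k$. Some combination $\Pi$ of the $G(t)$ with $t\le|v|$ equals $P$ plus terms of higher degree. For these $t$ we have $[u^{(i)}]G(t)=G(|u^{(i)}|+t)$, so $([u^{(i)}]-1)\Pi\in\mathcal P_{k+1}$.

In $\mathcal T_{k+1}$ this element is the linear part of $[u^{(i)}]$ times $P$. Such products span all homogeneous polynomials of degree $k+1$. Since $w$ is also $k$-complete, the lemma follows. ∎

*Proof of Theorem 5(i).* Suppose a prefix $v$ is $k$-complete. By recurrence, $uv$ is a prefix for infinitely many $u$. If their count vectors did not span $\mathbb R^K$, they would all be orthogonal to one nonzero integer vector. Dividing by $|u|$ and passing to the limit would give a rational relation among the frequencies. So Lemma 3 applies, and we conclude by induction on $k$.

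*Proof of (ii).* The Fibonacci word is the limit of $f_0=a$, $f_1=ab$, $f_{n+1}=f_nf_{n-1}$. We use two classical facts [18], both immediate by induction. The words $f_{n+1}f_n$ and $f_nf_{n+1}$ differ only in their last two letters, and the count vectors of $f_n$ and $f_{n+1}$ have determinant $\pm1$.

For $n\ge1$, let $v_n$ be $f_n$ without its last two letters. Then
$$v_{n+2}=f_{n+1}v_n=f_nv_{n+1},$$
and $v_n$ is a prefix of $v_{n+1}$. So $v_n$, $f_nv_n$ and $f_{n+1}v_n$ are prefixes of $v_{n+2}$. Starting from the empty word $v_1$, Lemma 3 shows that $v_{2k+1}$ is $k$-complete. Its length is below $|f_{2k+1}|\le\varphi^{2k+2}$.

*Proof of (iii).* The elements $[v]$ with $|v|\le k$ span $\mathcal T_k$, since their span contains all products of at most $k$ factors $e^{X_a}-1$. The same is true of the elements $[w][v]$, because $[w]$ is invertible. So if $w$ is not $k$-complete, appending a suitable block of $k$ letters increases $D_w(k)$. This greedy step parallels the classical construction of controllable switching sequences [8,9].

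Fewer than $\dim\mathcal T_k\le2K^k$ increases are needed. Each new random block produces one with conditional probability at least $K^{-k}$. Both bounds follow. ∎
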